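# Reference-Consistent Pessimism for Offline Reinforcement Learning without Uniform Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

For offline reinforcement learning (RL) with nonlinear function approximation, Di et al. (2024) bound the suboptimality by the uncertainty along the optimal trajectory, weighted by the variance of the optimal value function. Their proof needs uniform data coverage, and they ask whether partial coverage suffices. The obstacle is that the optimal value function, and hence the weights, may then be unidentifiable even on the data.

We answer the question in three parts. First, the variance-weighted bound, with a necessary Bernstein-type correction, is attainable under single-policy concentrability. Our algorithm estimates no variance, and the concentrability coefficient appears only in a $1/K$ term, where $K$ is the number of episodes. Second, if partial coverage is measured through the function class, as Di et al. suggest, no algorithm attains the bound, even in seven-dimensional linear MDPs. Third, under single-policy concentrability the bound is out of reach of polynomially many calls to regression oracles, bonus oracles, or any oracles that examine one stage at a time. Such algorithms have error of order $K^{-1/2}$ on a family where ours has error $\tilde O(K^{-1})$.

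## 1 Introduction

An offline RL agent must choose a policy using only previously collected trajectories. Worst-case guarantees for this problem multiply the horizon, the complexity of the function class and a coverage coefficient. Instance-dependent guarantees are finer. They reflect which samples are informative about the optimal policy and how noisy those samples are.

Such guarantees are known for tabular MDPs (Yin and Wang, 2021), linear MDPs (Yin et al., 2022; Xiong et al., 2023) and differentiable classes (Yin et al., 2023). The most general is due to Di et al. (2024). For a class of cardinality $N$, their algorithm PNLSVI satisfies

$$
V_1^*(s_1)-V_1^{\hat\pi}(s_1)\le \tilde O\big(\sqrt{\log N}\big)\sum_{h=1}^H \mathbb E_{\pi^*}\big[D_h(z_h;\mathbb V_hV^*_{h+1})\big]. \tag{1}
$$

Here $D_h$ measures the uncertainty left at a state-action pair when each sample is weighted by the inverse variance of $V^*_{h+1}$.

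Beyond the tabular case, these results assume *uniform* coverage, under which $V^*$ can be estimated at every state. This is how they obtain the weights. If only the optimal policy is covered, many samples lead to states where no good action is ever recorded. Function approximation makes these samples useful, but the variance of $V^*$ at them cannot be learned from any amount of data. Di et al. leave open the following question.

*Does the instance-dependent bound (1) survive when the data cover only the optimal policy?*

The answer depends on the meaning of coverage and on the computation allowed.

- **It survives under single-policy concentrability.** We propose Reference-Consistent Pessimism (RCP). Its error is at most a Bernstein-corrected form of (1) plus $\tilde O(CH^{5/2}\log N/K)$, where $C$ is the concentrability coefficient. The correction is unavoidable, and it disappears when no sample has high leverage. RCP also achieves $\tilde O(\sqrt{CH^3\log N/K})$ for every $K$, which is the tabular minimax rate with $\log N$ in place of the number of states.
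- **It fails under coverage relative to the function class.** For the condition suggested by Di et al., every algorithm can lose a factor of order $H$ against the sum in (1). This is the entire possible gain from variance weighting.
- **It cannot be attained with their oracles.** Under single-policy concentrability, an algorithm that queries one stage of the class at a time must receive $N/\mathrm{poly}(H,K)$ bits to match (1). Thus regression-oracle efficiency, partial coverage and the bound (1) cannot all hold together.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and set $0/0=0$. Logarithms are natural. The notation $\tilde O$ hides logarithmic factors in $H$, $K$ and $1/\delta$. TV and KL denote total variation distance and Kullback–Leibler divergence.

## 2 Related Work

**Tabular and linear offline RL.** With $S$ states, the minimax rate is $\sqrt{SCH^3/K}$ up to logarithms (Xie et al., 2021b; Li et al., 2024). Yin and Wang (2021) prove a variance-dependent bound under single-policy coverage. Our difficulty does not arise there, because tabular methods never extrapolate from one pair to another. For linear MDPs with partial coverage, Jin et al. (2021) give an unweighted bound and Nguyen-Tang et al. (2023) give gap-dependent bounds.

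**General function approximation.** RCP follows the max-min scheme of Bellman-consistent pessimism (Xie et al., 2021a). The guarantees in that line (see also Cheng et al., 2022; Nguyen-Tang and Arora, 2024) do not adapt to variance. Wang et al. (2024) obtain a variance-dependent bound under distributional completeness, with the coverage coefficient in the leading term. For discounted MDPs with independent transitions, Xi and Xie (2026) show that ordinary Bellman completeness costs an extra horizon factor in sample size.

**Techniques.** We borrow the reference-advantage decomposition (Zhang et al., 2020; Xiong et al., 2023), the use of test functions for Bellman residuals (Zanette and Wainwright, 2022), and testing by betting (Waudby-Smith and Ramdas, 2024; Li and Jun, 2025). The loss $\ell$ below appears in the generative-model analysis of Xi and Xie (2026). Related corrections to variance weights are used online (Agarwal et al., 2023; Zhao et al., 2024).

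**Oracle lower bounds.** Golowich et al. (2024) and Rohatgi and Foster (2025) separate online exploration from regression. Our separation is offline and concerns the statistical rate. Its proof is a communication argument in the spirit of Shamir (2014) and Dagan and Shamir (2018).

## 3 Preliminaries

An episodic MDP has horizon $H\ge2$, finite state sets $\mathcal S_h$ of arbitrary size, a finite action set and a fixed initial state $s_1$. It has transition kernels $P_h$ and deterministic rewards $r_h\in[0,1]$. Write $z=(s,a)$, and let $d_h^\pi$ be the law of $z_h$ under a policy $\pi$. The functions $V_h^\pi,Q_h^\pi,V_h^*,Q_h^*$ have their usual meaning. For a function $V$ on $\mathcal S_{h+1}$, define

$$
\mathcal T_hV=r_h+P_hV,\qquad \mathrm{Var}_hV=P_hV^2-(P_hV)^2,\qquad \mathbb V_hV=\max\{1,\mathrm{Var}_hV\}.
$$

For a function $f$ of stage-$h$ pairs, let $f^\pi(s)=\mathbb E_{a\sim\pi_h(s)}f(s,a)$.

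**Offline data.** The learner observes $K$ independent trajectories $(z_h^k,r_h^k,s^k_{h+1})_{h\in[H]}$ from an unknown behavior policy $\mu$.

**General function approximation.** The learner has classes $\mathcal F_h$ of functions with values in $[0,2H]$, where $|\mathcal F_h|\le N$.

**Assumption 3.1 (Completeness).** For some $\epsilon\le 1/(KH)$, every $h$ and every $V:\mathcal S_{h+1}\to[0,H]$, there is $f\in\mathcal F_h$ with $\|f-\mathcal T_hV\|_\infty\le\epsilon$.

This is the first-moment part of the assumption of Di et al. Their squared confidence radius contains a term of order $KH\epsilon$, so they need essentially the same accuracy.

As in Xie et al. (2021a), the learner also has a class $\Pi$ of Markov policies. We assume it uses at most $N$ decision rules per stage. One choice is the class of greedy policies of $\mathcal F$. It always contains a $2H\epsilon$-optimal policy, and it contains an optimal one if $Q_h^*\in\mathcal F_h$ for all $h$.

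**Definition 3.2.** Let $\mathcal G_h=\mathcal F_h-\mathcal F_h$. The divergence of Di et al., with regularizer $1$, is

$$
D_h^2(z;\sigma^2)=\max_{u\in\mathcal G_h}\frac{u(z)^2}{1+\sum_k u(z_h^k)^2/\sigma^2(z_h^k)}.
$$

Fix $\delta\in(0,1)$, and set $\iota=\log(6HN^{13}/\delta)$ and $\beta=150\iota$. Define

$$
\ell(u,v)=\frac{u^2}{v+H|u|},\qquad
\omega_h(\pi;\sigma^2)=\max\Big\{\mathbb E_\pi u(z_h):\ u\in\mathcal G_h,\ \sum_k\ell\big(u(z_h^k),\sigma^2(z_h^k)\big)\le\beta\Big\}.
$$

The width $\omega_h$ takes the maximum outside the expectation and does not truncate the variance at $1$. It also contains the Bernstein term $H|u|$, which matters only at samples of high leverage.

**Lemma 3.3.** Suppose that

$$
\max_{h,k}D_h(z_h^k;1)\le 1/(2H^2\sqrt\beta). \tag{2}
$$

Then $\omega_h(\pi;\mathrm{Var}_hV)\le\sqrt{3\beta}\;\mathbb E_\pi D_h(z_h;\mathbb V_hV)$ for all $h$, all $\pi$ and all $V$ with values in $[0,H]$.

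Condition (2) concerns only the sampled pairs and can be checked from the data. It holds, for example, if every sampled pair occurs at least $4H^4\beta$ times, however many pairs are never sampled.

**Data coverage.** We distinguish three conditions, each imposed at every stage.

- *Uniform coverage* $\kappa$ means $\mathbb E_\mu u^2\ge\kappa\|u\|_\infty^2$ for all $u\in\mathcal G_h$. Di et al. assume this.
- *Relative coverage* $\kappa$ of $\pi$ means $\mathbb E_\mu u^2\ge\kappa\,\mathbb E_\pi u^2$ for all $u\in\mathcal G_h$. They suggest this as a relaxation.
- The *concentrability* of $\pi$ is the least $C^\pi$ such that $d_h^\pi\le C^\pi d_h^\mu$.

## 4 Algorithm

RCP evaluates each policy by its least favorable plausible value function. Plausibility is defined through two components.

### 4.1 Tests That Need No Variance Estimate

Define the class of weights

$$
\mathcal W_h=\Big\{\frac{u}{16(v+H|u|)}:\ u\in\mathcal G_h-\mathcal G_h,\ \ v=(Hg_1-g_2^2)_+,\ \ g_1,g_2\in\mathcal G_h\Big\}.
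$$

It has at most $N^8$ members, each bounded by $1/(16H)$ in absolute value. A function $g$ *passes for* a target $y(z,s')$ at stage $h$ if

$$
\max_{w\in\mathcal W_h}\ \sum_{k=1}^K\log\Big(1+w(z_h^k)\big(g(z_h^k)-y(z_h^k,s_{h+1}^k)\big)\Big)\le2\iota. \tag{3}
$$

### 4.2 Consistency with Every Reference

Bellman backups are affine. So the backup of a candidate must equal the backup of any reference function plus the conditional mean of their difference. RCP tests both parts, for every reference.

To control ranges, let $\mathcal Q_{H+1}=\{0\}$ and $\mathcal Q_h=\{f\in\mathcal F_h:f\le(H-h+1)(1+\epsilon)\}$. For $f\in\mathcal Q_{h+1}$ we have $0\le f^\pi\le H$, and $\mathcal T_hf^\pi$ is within $\epsilon$ of a member of $\mathcal Q_h$. Likewise, $Q_h^\pi$ is within $\epsilon$ of a member of $\mathcal Q_h$.

**Algorithm 1: Reference-Consistent Pessimism (RCP)**

1. For each $\pi\in\Pi$, let $\mathcal C(\pi)$ contain the sequences $q\in\mathcal Q_1\times\dots\times\mathcal Q_{H+1}$ that satisfy both conditions below at every stage $h$.
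   - **(C1)** $q_h$ passes for $r_h+q_{h+1}^\pi$.
   - **(C2)** For every $f\in\mathcal Q_{h+1}$ there is $g\in\mathcal Q_h$ such that $g$ passes for $r_h+f^\pi$ and $q_h-g$ passes for $q_{h+1}^\pi-f^\pi$.
2. Set $\underline V(\pi)=\min_{q\in\mathcal C(\pi)}q_1^\pi(s_1)$, or $0$ if $\mathcal C(\pi)$ is empty.
3. Output $\hat\pi\in\arg\max_{\pi\in\Pi}\underline V(\pi)$.

RCP needs no coverage constant and no bonus class. It is not computationally efficient.

## 5 Main Results

Write $\mathrm{Gap}(\pi)=V_1^\pi(s_1)-V_1^{\hat\pi}(s_1)$.

**Theorem 5.1.** Under Assumption 3.1, with probability at least $1-\delta$, RCP satisfies the following for all $\pi\in\Pi$.

(a) $\displaystyle \mathrm{Gap}(\pi)\le\sum_{h=1}^H\omega_h(\pi;\mathrm{Var}_hV^\pi_{h+1})+\frac{4C^\pi H^{5/2}\beta}{K}$.

(b) $\displaystyle \mathrm{Gap}(\pi)\le10\sqrt{C^\pi H^3\beta/K}$.

(c) With no coverage assumption,

$$
\mathrm{Gap}(\pi)\le\max_q\sum_{h=1}^H\omega_h(\pi;\mathrm{Var}_hq^\pi_{h+1})+\frac2K .
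$$

The maximum is over $q\in\prod_h\mathcal Q_h$ with $\mathbb E_\mu(\mathcal T_hq^\pi_{h+1}-q_h)^2\le4H^2\beta/K$ for all $h$.

Part (a) and Lemma 3.3 give (1) without uniform coverage.

**Corollary 5.2.** On the event of Theorem 5.1, if $\pi^*\in\Pi$ and (2) holds, then

$$
\mathrm{Gap}(\pi^*)\le\sqrt{3\beta}\sum_{h=1}^H\mathbb E_{\pi^*}D_h(z_h;\mathbb V_hV^*_{h+1})+\frac{4C^{\pi^*}H^{5/2}\beta}{K}.
$$

**Remark 5.3.** Part (c) recovers (1) in its original setting, for $\pi^*\in\Pi$. Under uniform coverage, every $q$ in (c) satisfies $\|q_h^\pi-V_h^\pi\|_\infty\le4H^2\sqrt{\beta/(\kappa K)}$. Once $K\ge16H^4\beta/\kappa$, this gives $\mathbb V_hq^\pi_{h+1}\le4\mathbb V_hV^\pi_{h+1}$. At the sample size required by Di et al., condition (2) follows from their estimate $D_h(\cdot\,;1)=\tilde O(1/\sqrt{\kappa K})$.

We next show that the hypotheses matter. Call an instance *$p$-easy* if it has two actions, satisfies Assumption 3.1, has $|\Pi|=2$ and $\pi^*\in\Pi$, and with probability at least $0.99$ satisfies

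$$
\sum_h\mathbb E_{\pi^*}D_h(z_h;\mathbb V_hV^*_{h+1})\le\frac{17(p^{-1/2}+H)}{\sqrt K},\qquad
\sum_h\omega_h(\pi^*;\mathrm{Var}_hV^*_{h+1})\le\frac{96H(p^{-1}+H)\beta}{K}. \tag{4}
$$

**Theorem 5.4 (Relative coverage is insufficient).** Let $H\ge4$, $p\le1/32$, $C\in[8,\infty]$ and $pK\ge256\log(30H)$. There are two $p$-easy linear MDPs with the following properties.

- They share $\mu$, $\mathcal F$, $\Pi$ and a seven-dimensional feature map, and $\log N=O(\log(KH))$.
- In both, $\pi^*$ has relative coverage $p/5$ and $C^{\pi^*}\le C$.
- For every algorithm, on one of them, with probability at least $1/4$,

$$
\mathrm{Gap}(\pi^*)\ge\frac{H-3}{32}\min\Big\{\frac1{\sqrt{pK}},\frac CK\Big\}.
$$

Take $C=\infty$ and $p=1/(32H^2)$. The right side of (1) is then $\tilde O(H/\sqrt K)$, while the error is $\Omega(H^2/\sqrt K)$. No polynomial burn-in repairs this. With $H$ and $p$ constant and $C\le\sqrt K$, the theorem also shows that a term of order $C/K$ is necessary in Theorem 5.1(a).

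**Definition 5.5.** A *stagewise algorithm with budget $B$* receives the state sets, $\Pi$ and the data. It accesses $\mathcal F$ only through adaptive queries. Each query names a stage $h$ and an arbitrary binary function $\Psi$, and returns $\Psi(\mathcal F_h)$. At most $B$ queries are made. Computation is otherwise unrestricted.

The value at a given pair of a weighted least-squares fit, a bonus or $D_h$ is a function of one $\mathcal F_h$. Each bit of it is one query. Hence PNLSVI, run in finite precision, is stagewise with polynomial budget. So is any polynomial-time algorithm built on these oracles. If the output policy itself calls the oracles, our proof only needs to count its calls at two states.

**Theorem 5.6 (Stagewise oracles are insufficient).** Let $H\ge4$, $p\le1/32$, $M\in\mathbb N$ and $pK\ge256\log(30MH)$. There is a family of $p$-easy instances with $N\le M(3KH^2)^{12}$ and $C^{\pi^*}\le1/p$ such that the following holds. For every stagewise algorithm with budget $B\le M/64$, on some instance, with probability at least $1/4$,

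$$
\mathrm{Gap}(\pi^*)\ge\frac{H-3}{32\sqrt{pK}}.
$$

On this family, Theorem 5.1(a) and (4) bound the error of RCP by $O(H^{5/2}\beta/(pK))$. Take $\log M$ of order $\log^2K$, which defeats every polynomial budget. For constant $H$ and $p$, the two rates are $\tilde O(1/K)$ and $\Omega(1/\sqrt K)$. For $p=1/(32H^2)$, stagewise algorithms miss (1) by a factor of $H$, up to logarithms.

Finally, condition (2) cannot be removed from Corollary 5.2.

**Proposition 5.7.** Let $H\ge4$ and $K\ge100H^2$. There are two instances satisfying Assumption 3.1, with $\log N=O(\log(KH))$, $\pi^*\in\Pi$ and $C^{\pi^*}\le H^2$, on which the sum in (1) is $O(H/\sqrt K)$ with probability at least $0.99$. Every algorithm has $\mathrm{Gap}(\pi^*)\ge H(H-3)/(400\sqrt K)$ with probability at least $1/4$ on one of them.

## 6 Key Techniques

### 6.1 Using a Variance That Cannot Be Learned

A correct prediction passes (3) whichever weight is used, because the associated product has mean about one. An incorrect prediction is rejected as soon as one weight exposes it. So the right variance only has to be represented in $\mathcal W_h$, and we never need to identify it.

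Call $(g,y)$ a *test pair* at stage $h$ if, for some $\pi\in\Pi$ and $f,f'\in\mathcal Q_{h+1}$, either

- $g\in\mathcal F_h$ and $y=r_h(z)+f^\pi(s')$, or
- $g\in\mathcal G_h$ and $y=f'^\pi(s')-f^\pi(s')$.

Its bias is $\xi(z)=g(z)-\mathbb E[y\mid z]$ and its variance is $\sigma^2(z)=\mathrm{Var}(y\mid z)$.

**Lemma 6.1.** With probability at least $1-\delta$, the following hold for all stages and all test pairs.

(i) If $\|\xi\|_\infty\le2\epsilon$, then $g$ passes for $y$.

(ii) If $g$ passes for $y$, then $\sum_k\ell(\xi(z_h^k),\sigma^2(z_h^k))\le128\iota$ and $\mathbb E_\mu\ell(\xi,\sigma^2)\le128\iota/K$.

### 6.2 A Reference That Is Never Estimated

Condition (C1) yields a bound involving the variance of the pessimistic candidate, as in Theorem 5.1(c). That variance can be large at samples leading to uncovered states.

Condition (C2) lets the *analysis* choose $V^\pi$ as the reference, although the algorithm cannot recognize it. The reference part is then controlled by all the data, with the desired weights. The difference between the candidate and $V^\pi$ may be large under $\mu$, but it is of order $K^{-1/2}$ along $\pi$. The next lemma shows that this suffices.

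**Lemma 6.2.** Suppose $\mathbb E_\mu\ell(\xi,\sigma^2)\le\beta/K$, and let $\gamma=C^\pi\beta/K<\infty$. Then $\mathbb E_\pi|\xi|\le\sqrt{\gamma\,\mathbb E_\pi\sigma^2}+H\gamma$.

### 6.3 Cancellation in the Hard Instances

In our lower bounds, the transition law of a target pair is a signed combination of the laws of several probe states. The probes visit uncovered states, and these visits cancel in the combination.

Without samples of the target, the learner cannot verify that the cancellation is exact. This gives Theorem 5.4. With samples of the target, cancellation must be verified separately for good and bad uncovered states. We hide that partition in a correlation between two consecutive stages, which gives Theorem 5.6.

## 7 Conclusion and Future Work

For instance-dependent offline RL with general function approximation, uniform coverage can be replaced by single-policy concentrability but not by relative coverage. The replacement requires computation that couples different stages. We do not know whether an oracle over two adjacent stages suffices for an efficient algorithm. The optimal power of $H$ in the $1/K$ term is also open, as is a version of Theorem 5.1(a) without a policy class.

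## Appendix A: Proofs of the Lemmas in Sections 3 and 6

Differentiation shows that, for $v,v'\ge0$,

$$
|\ell(u,v)-\ell(u',v')|\le|u-u'|/H+|v-v'|/H^2. \tag{5}
$$

### A.1 Proof of Lemma 3.3

Let $u$ be feasible in the definition of $\omega_h$. Since $|u|\le2H$ and $\mathrm{Var}_hV\le H^2$, we have $\sum_ku(z_h^k)^2\le3H^2\beta$. By (2),

$$
|u(z_h^k)|\le D_h(z_h^k;1)\sqrt{1+3H^2\beta}\le1/H.
$$

Hence $\mathrm{Var}_hV+H|u|\le2\mathbb V_hV$ at every sample, and $\sum_ku(z_h^k)^2/\mathbb V_hV(z_h^k)\le2\beta$. It follows that $|u(z)|\le\sqrt{1+2\beta}\,D_h(z;\mathbb V_hV)$ for every $z$. Take the expectation under $\pi$. ∎

### A.2 Proof of Lemma 6.1

Fix a test pair and put $R=g(z)-y$. Then $|R|\le3H$, $|\xi|\le3H$ and $\sigma^2\le H^2$. In particular, $|wR|\le3/16$ for every $w\in\mathcal W_h$. A subscript $k$ denotes evaluation on episode $k$.

*Part (i).* If $\|\xi\|_\infty\le2\epsilon$, then $\mathbb E(1+wR)\le1+1/K$. By independence and Markov's inequality, each fixed $w$ satisfies $\sum_k\log(1+w_kR_k)\le1+\iota\le2\iota$ except with probability $e^{-\iota}$.

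*Part (ii).* We first find a suitable weight. By Assumption 3.1, some $u\in\mathcal G_h-\mathcal G_h$ satisfies $\|u-\xi\|_\infty\le2\epsilon$.

The part of $y$ that depends on $s'$ has the form $W=V-V'$, where $V$ and $V'$ take values in $[0,H]$. The functions

$$
P_h(W^2/H)=\mathcal T_h(W^2/H)-\mathcal T_h0,\qquad P_hW=\mathcal T_hV-\mathcal T_hV'
$$

are within $2\epsilon$ of some $g_1,g_2\in\mathcal G_h$, respectively. Thus $v=(Hg_1-g_2^2)_+$ satisfies

$$
\|v-\sigma^2\|_\infty\le2H\epsilon+2\epsilon(2H+2\epsilon)\le8H\epsilon.
$$

Let $w=u/(16(v+H|u|))\in\mathcal W_h$. This choice does not depend on the data. Pointwise,

$$
w\xi\ge\frac{\ell(u,v)}{16}-\frac{\epsilon}{8H},\qquad \sigma^2+\xi^2\le3(v+H|u|)+14H\epsilon.
$$

Using $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, and then (5), we obtain

$$
\begin{aligned}
\mathbb E\big[(1+wR)^{-1}\mid z\big]
&\le1-w\xi+2w^2(\sigma^2+\xi^2)\\
&\le1-\frac{\ell(u,v)}{32}+\frac{\epsilon}{4H}
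\le1-\frac{\ell(\xi,\sigma^2)}{32}+\frac1K.
\end{aligned}
$$

Let $L$ be either $\sum_k\ell(\xi_k,\sigma_k^2)$ or $K\,\mathbb E_\mu\ell(\xi,\sigma^2)$. In both cases, the last display and independence give

$$
\mathbb E\Big[e^{L/32-1}\prod_k(1+w_kR_k)^{-1}\Big]\le1.
$$

Except with probability $2e^{-\iota}$, both choices therefore satisfy $L/32\le1+\iota+\sum_k\log(1+w_kR_k)$. If $g$ passes, this gives $L\le32(1+3\iota)\le128\iota$.

Each stage has at most $2N^5$ test pairs. The total failure probability is at most $2HN^5(N^8+2)e^{-\iota}\le\delta$. ∎

### A.3 Proof of Lemma 6.2

We have $\mathbb E_\pi\ell(\xi,\sigma^2)\le\gamma$. With $x=\mathbb E_\pi|\xi|$, Cauchy–Schwarz gives $x^2\le\gamma(\mathbb E_\pi\sigma^2+Hx)$. Solving this quadratic inequality proves the claim. ∎

## Appendix B: Proof of Theorem 5.1

Work on the event of Lemma 6.1.

**Pessimism.** For any $\pi\in\Pi$, choose $\bar q_h\in\mathcal Q_h$ within $\epsilon$ of $\mathcal T_h\bar q_{h+1}^\pi$, proceeding backward from $\bar q_{H+1}=0$. Given a reference $f$, choose $g\in\mathcal Q_h$ within $\epsilon$ of $\mathcal T_hf^\pi$. Then $\bar q_h-g$ is within $2\epsilon$ of $P_h(\bar q_{h+1}^\pi-f^\pi)$. By Lemma 6.1(i), $\bar q\in\mathcal C(\pi)$. Hence $\underline V(\pi)\le V_1^\pi(s_1)+H\epsilon$.

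Now fix a comparator $\pi$, and let $q\in\mathcal C(\pi)$ attain $\underline V(\pi)$. Put $e_h=\mathcal T_hq_{h+1}^\pi-q_h$. Since $\underline V(\hat\pi)\ge\underline V(\pi)$, telescoping gives

$$
\mathrm{Gap}(\pi)\le V_1^\pi(s_1)-q_1^\pi(s_1)+H\epsilon=\sum_h\mathbb E_\pi e_h+H\epsilon. \tag{6}
$$

Every test pair has $\ell(\xi,\sigma^2)\ge\xi^2/(4H^2)$. So (C1) and Lemma 6.1(ii) imply

$$
\mathbb E_\mu e_h^2\le4H^2\beta/K. \tag{7}
$$

**Part (c).** The function $e_h$ is within $\epsilon$ of some $u\in\mathcal G_h$. By (C1), Lemma 6.1(ii) and (5), this $u$ is feasible for $\omega_h(\pi;\mathrm{Var}_hq^\pi_{h+1})$. Thus $\mathbb E_\pi e_h\le\omega_h(\pi;\mathrm{Var}_hq^\pi_{h+1})+\epsilon$. Combine this with (6) and (7).

For the other two parts we may assume that $\gamma=C^\pi\beta/K$ is finite.

**Part (a).** Choose $f\in\mathcal Q_{h+1}$ within $\epsilon$ of $Q_{h+1}^\pi$, and let $g$ be supplied by (C2). Then

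$$
e_h=\big(\mathcal T_hf^\pi-g\big)+\big(P_h(q_{h+1}^\pi-f^\pi)-(q_h-g)\big). \tag{8}
$$

Each bracket is minus the bias of a test pair that passes.

The first bracket is within $\epsilon$ of some $u\in\mathcal G_h$. Moreover, $|\mathrm{Var}_hf^\pi-\mathrm{Var}_hV^\pi_{h+1}|\le H\epsilon$, because the two standard deviations are at most $H/2$ and differ by at most $\epsilon$. By Lemma 6.1(ii) and (5), $u$ is feasible for $\omega_h(\pi;\mathrm{Var}_hV^\pi_{h+1})$. So the first bracket has expectation at most this width plus $\epsilon$.

Let $\Gamma_h=V_h^\pi-q_h^\pi$. By Lemmas 6.1(ii) and 6.2, the second bracket has expectation at most

$$
\sqrt{\gamma\,\mathbb E_\pi\mathrm{Var}_h(q^\pi_{h+1}-f^\pi)}+H\gamma
\le\sqrt{\gamma\,\mathbb E_\pi\mathrm{Var}_h\Gamma_{h+1}}+\epsilon\sqrt\gamma+H\gamma.
$$

The function $\Gamma$ is the value function of $\pi$ for the rewards $e_h$. The law of total variance, Minkowski's inequality and (7) give

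$$
\sum_h\mathbb E_\pi\mathrm{Var}_h\Gamma_{h+1}
\le\mathbb E_\pi\Big(\sum_he_h(z_h)\Big)^2
\le\Big(\sum_h\sqrt{C^\pi\,\mathbb E_\mu e_h^2}\Big)^2\le4H^4\gamma.
$$

Sum (8) over $h$, apply Cauchy–Schwarz, and use (6):

$$
\mathrm{Gap}(\pi)\le\sum_h\omega_h(\pi;\mathrm{Var}_hV^\pi_{h+1})+2H^{5/2}\gamma+H^2\gamma+H\epsilon(2+\sqrt\gamma).
$$

The last term is at most $\gamma$, since $H\epsilon\le1/K$ and $\gamma\ge150/K$. This proves (a).

**Part (b).** Let $Z=\sum_h\mathbb E_\pi|e_h|$. Jensen's inequality gives $\mathbb E_\pi(q^\pi_{h+1})^2\le\mathbb E_\pi q_{h+1}^2$. Shifting the index and using $q_h-P_hq_{h+1}^\pi=r_h-e_h$, we get

$$
\sum_h\mathbb E_\pi\mathrm{Var}_hq^\pi_{h+1}\le\sum_h\mathbb E_\pi\big[q_h^2-(P_hq^\pi_{h+1})^2\big]\le3H(H+Z).
$$

By (C1), Lemma 6.2 and Cauchy–Schwarz,

$$
Z\le\sqrt{3\gamma H^2(H+Z)}+H^2\gamma\le\sqrt{3\gamma H^3}+\tfrac12Z+\tfrac52H^2\gamma.
$$

If $H\gamma\le1$, then $Z\le9\sqrt{\gamma H^3}$, and (6) proves (b). Otherwise (b) follows from $\mathrm{Gap}(\pi)\le H$. ∎

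## Appendix C: Proofs of the Lower Bounds

### C.1 A Common Construction

Let $\mathcal X$ and $\mathcal Y$ be finite sets with labelings $c_m:\mathcal X\to\{\pm1\}$ and $l_m:\mathcal Y\to\{\pm1\}$ for $m\in[M]$. Each $c_m$ equals $+1$ on at least half of $\mathcal X$. Each $l_m$ equals $+1$ on exactly half of $\mathcal Y$. Fix $\Delta\in(0,1/8]$. The actions are $0$ and $1$, and we identify a state with its point mass.

There are three absorbing states $\mathsf g_+,\mathsf g_-,\mathsf o$. At stages $4,\dots,H$ they pay $1$, $0$ and $(1-\Delta)/2$, respectively. All other rewards are zero.

- **Stage 1.** Action $1$ leads to a state $\mathsf m$. Action $0$ draws $x\in\mathcal X$ uniformly and leads to each of the four *probes* $(x,\mathsf a_\pm),(x,\mathsf b_\pm)$ with probability $p$. It leads to $\mathsf g_+$ with probability $1/8$, and otherwise to $\mathsf g_-$.
- **Stage 2.** Transitions at probes do not depend on the action. The pair $(\mathsf m,0)$ leads to $\mathsf o$. For every $x$, the *target* $z^\circ=(\mathsf m,1)$ satisfies
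$$
P_2(\cdot\mid z^\circ)=\sum_{t=\pm}\Big(P_2(\cdot\mid x,\mathsf a_t)-\tfrac12P_2(\cdot\mid x,\mathsf b_t)\Big). \tag{9}
$$
- **Stage 3.** The nonabsorbing states are the elements of $\mathcal Y$. At these states, action $0$ leads to $\mathsf g_-$.

The behavior policy is uniform at $s_1$, takes action $1$ at $\mathsf m$ with probability $2/C$, and takes action $0$ everywhere else. Here $C\ge8$. Thus each probe type has probability $p/2$, and the target has probability $1/C$.

The remaining transitions define three kinds of instance. Let $U$ be uniform on $\mathcal Y$, and let $U_{m,t}$ be uniform on $\{l_m=t\}$.

- In the **planted** instance $\mathcal M_m$,
$$
(x,\mathsf a_t)\to\tfrac12\mathsf g_t+\tfrac12U_{m,\,tc_m(x)},\qquad (x,\mathsf b_t)\to U_{m,\,tc_m(x)},\qquad (y,1)\to\mathsf g_{l_m(y)}.
$$
By (9), $z^\circ\to\frac12\mathsf g_++\frac12\mathsf g_-$.
- In the **mixed** instance $\mathcal N_\eta$, for $\eta\in\{0,\Delta\}$,
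$$
(x,\mathsf a_t)\to(\tfrac12-t\eta)\mathsf g_t+(\tfrac12+t\eta)U,\qquad (x,\mathsf b_t)\to U,\qquad (y,1)\to\mathsf g_-.
$$
By (9), $z^\circ\to(\frac12-\eta)\mathsf g_++(\frac12+\eta)\mathsf g_-$.
- The **leaking** instance $\mathcal L$ is defined for $M=1$, $\mathcal X=\{x\}$ and $\mathcal Y=\{y_+,y_-\}$, with $l_1(y_t)=t$. It differs from $\mathcal M_1$ in that
$$
(x,\mathsf a_+)\to(\tfrac12-\Delta)\mathsf g_++(\tfrac12+\Delta)y_+,\qquad (y_+,1)\to\mathsf g_-.
$$
By (9), $z^\circ\to(\frac12-\Delta)\mathsf g_++\frac12\mathsf g_-+\Delta y_+$.

For $a\in\{0,1\}$, let $\pi^a$ take action $a$ at $\mathsf m$, action $1$ at $s_1$ and on $\mathcal Y$, and action $0$ elsewhere. Set $\Pi=\{\pi^0,\pi^1\}$. Action $0$ at $s_1$ is worth at most $(H-3)/4$. Hence $\pi^1$ is optimal in $\mathcal M_m$, and $\pi^0$ is optimal in $\mathcal N_\Delta$ and $\mathcal L$.

**The function class.** For each $m$, consider the functions with values in $[0,H+1]$ that satisfy the following.

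- At absorbing states, the value does not depend on the action.
- At a probe, the value depends only on its type and on $c_m(x)$.
- At stage 2, $f(z^\circ)=\sum_t\big(f(x,\mathsf a_t)-\frac12f(x,\mathsf b_t)\big)$ for all $x$.
- At $(y,a)$, the value depends only on $l_m(y)$ and $a$.

At each stage such a function is described by at most $12$ numbers. With $\epsilon=1/(KH)$, choose by a fixed rule one function from each occupied grid cell of side $\epsilon$. Let $\mathcal F_h$ be the union of these choices over $m$. Then $N\le M(3KH^2)^{12}$, and Assumption 3.1 holds in every instance above. The class $\mathcal F_2$ depends only on $(c_m)$, the class $\mathcal F_3$ depends only on $(l_m)$, and the other classes are fixed.

**Lemma C.1.** If $pK\ge256\log(30MH)$, then $\mathcal M_m$, $\mathcal N_\Delta$ and $\mathcal L$ are $p$-easy. In each, $C^{\pi^*}\le C$ and $\pi^*$ has relative coverage $p/5$.

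*Proof.* Apart from $z^\circ$, each pair visited by $\pi^*$ has a deterministic transition, behavior probability at least $1/16$, and density ratio at most $8$. When $\pi^*$ visits $z^\circ$, the ratio there is $C$. For $u\in\mathcal G_2$ and every $x$, Cauchy–Schwarz gives

$$
u(z^\circ)^2\le\tfrac52\sum_t\big(u(x,\mathsf a_t)^2+u(x,\mathsf b_t)^2\big).
$$

Averaging over $x$ yields $\mathbb E_\mu u^2\ge(p/5)u(z^\circ)^2$. This proves both coverage claims.

Set $n_2=pK/32$, and $n_h=K/32$ for $h\ne2$. We claim that the following holds with probability at least $0.99$. For every stage-$h$ pair $z$ visited by $\pi^*$ and every $u\in\mathcal G_h$, at least $n_h$ samples satisfy both $\mathrm{Var}_hV^*_{h+1}(z_h^k)=0$ and $|u(z_h^k)|\ge|u(z)|/3$.

For $z\ne z^\circ$, count the samples equal to $z$. For $z=z^\circ$, the instance is some $\mathcal M_m$. Every probe with $c_m(x)=1$ has zero variance, because $V_3^*(y)=V_3^*(\mathsf g_{l_m(y)})$. The function $u$ depends on $x$ through two labelings. They divide $\{c_m=1\}$ into at most four cells, and the largest cell contains at least $1/8$ of $\mathcal X$. By the linear constraint, some probe type has $|u|\ge|u(z^\circ)|/3$ throughout this cell. The expected number of samples of that type in the cell is at least $pK/16$.

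At most $4M^2+3H$ counts are involved. By the Chernoff bound, each falls below half its mean with probability at most $e^{-pK/128}\le(30MH)^{-2}$. This proves the claim.

For pairs visited by $\pi^*$, the claim gives $D_h(z;\mathbb V_hV^*_{h+1})\le3/\sqrt{n_h}$. Since $\ell(u,0)=|u|/H$, it also gives $\omega_h(\pi^*;\mathrm{Var}_hV^*_{h+1})\le3H\beta/n_h$. Summing over $h$ proves (4). ∎

**Lemma C.2.** Consider a mixture of planted instances, and a mixture of instances of type $\mathcal N_\Delta$ or $\mathcal L$. Suppose the algorithm's views under the two mixtures are within TV distance $1/2$. Then on some instance, $\mathrm{Gap}(\pi^*)\ge\Delta(H-3)/4$ with probability at least $1/4$.

*Proof.* Let $\chi$ be the probability that $\hat\pi$ visits $z^\circ$. It is determined by the decisions of $\hat\pi$ at $s_1$ and $\mathsf m$. The gap is at least $(1-\chi)\Delta(H-3)/2$ in a planted instance, and at least $\chi\Delta(H-3)/2$ in the others. The probability of $\{\chi\le1/2\}$ under the first mixture and that of $\{\chi>1/2\}$ under the second sum to at least $1/2$. ∎

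Below we use $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12\pm\Delta))=-\frac12\log(1-4\Delta^2)\le3\Delta^2$.

### C.2 Proof of Theorem 5.4

Compare $\mathcal M_1$ and $\mathcal L$ with $\Delta=\frac18\min\{(pK)^{-1/2},C/K\}$. Give pairs indicator features, ignoring the action at probes and absorbing states, and give $z^\circ$ the combination of features in (9). Both MDPs are then linear in dimension seven.

The pair $(y_+,1)$ is never sampled. So the observed transitions differ only at the probe $\mathsf a_+$ and at $z^\circ$. The KL divergence of the data under $\mathcal M_1$ from the data under $\mathcal L$ is at most

$$
K\Big(\frac p2\cdot3\Delta^2+\frac1{2C}\log\frac1{1-2\Delta}\Big)\le K\Big(\frac32p\Delta^2+\frac{2\Delta}C\Big)\le\frac12.
$$

Pinsker's inequality and Lemmas C.1 and C.2 finish the proof. ∎

### C.3 Proof of Theorem 5.6

Set $C=1/p$, $\Delta=1/(8\sqrt{pK})$ and $J=8K^2$. Let $\mathcal X$ and $\mathcal Y$ be copies of $[J]\times\{\pm1\}$. Draw independent uniform sign matrices $X,Y\in\{\pm1\}^{J\times M}$, and define

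$$
c_m(i,\rho)=\rho X_{im},\qquad l_m(j,\rho)=\rho Y_{jm}.
$$

Every labeling is balanced, so Lemma C.1 applies to every realization.

The algorithm's *view* consists of the data, its random seed and its query answers. Let $\mathbb P_m$, $\mathbb P_0$ and $\mathbb P_\Delta$ be the laws of the view under $\mathcal M_m$, $\mathcal N_0$ and $\mathcal N_\Delta$, averaged over $(X,Y)$.

Under both mixed instances, the data are independent of $(X,Y)$. Their transitions differ only at the probes $\mathsf a_\pm$ and at $z^\circ$, which have total probability $2p$. The KL divergence is at most $6pK\Delta^2=3/32$, so

$$
\mathrm{TV}(\mathbb P_0,\mathbb P_\Delta)\le1/4. \tag{10}
$$

We now compare $\mathbb P_m$ with $\mathbb P_0$. Let $I$ be the set of episodes that move from a probe into $\mathcal Y$. For $k\in I$, let $x_k$ and $t_k$ be the context and sign of that probe, and let $y_k$ be the next state. Given $(X,Y)$, the likelihood ratio of the data under $\mathcal M_m$ to that under $\mathcal N_0$ is

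$$
\Lambda_m=2^{|I|}\,\mathbf 1\{\mathbf c_m=\mathbf l_m\},\qquad
\mathbf c_m=(t_kc_m(x_k))_{k\in I},\quad \mathbf l_m=(l_m(y_k))_{k\in I}.
$$

Work under $\mathcal N_0$. Let $\mathcal E$ be the event that the $x_k$ have distinct first coordinates and so do the $y_k$. It fails with probability at most $K^2/J=1/8$. Condition on the seed and on data in $\mathcal E$. The $2M$ vectors $\mathbf c_m,\mathbf l_m$ are then independent and uniform on $\{\pm1\}^I$.

Given the earlier answers, each answer depends on $X$ alone or on $Y$ alone. The matrix pairs producing a given sequence of answers therefore form a product set. Hence $X$ and $Y$ remain independent given the view.

Let $\varphi_m$ and $\psi_m$ be the conditional densities of $\mathbf c_m$ and $\mathbf l_m$ given the view, relative to the uniform law $\nu$. Since $ab\ge\min\{a,1\}+\min\{b,1\}-1$ for $a,b\ge0$,

$$
\mathbb E_0[\Lambda_m\mid\text{view}]=\int\varphi_m\psi_m\,d\nu\ge1-\mathrm{TV}(\varphi_m\nu,\nu)-\mathrm{TV}(\psi_m\nu,\nu). \tag{11}
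$$

The answers have entropy at most $B\log2$. Mutual information is superadditive over independent inputs, so averaging over the answers gives

$$
\sum_m\mathbb E_0\big[\mathrm{KL}(\varphi_m\nu\|\nu)+\mathrm{KL}(\psi_m\nu\|\nu)\big]\le B\log2.
$$

By Pinsker's and Jensen's inequalities, the sum of the two TV terms in (11), averaged over $m$ and over the answers, is at most $\sqrt{B\log2/M}\le1/8$.

We have $\mathrm{TV}(\mathbb P_m,\mathbb P_0)=\mathbb E_0\big(1-\mathbb E_0[\Lambda_m\mid\text{view}]\big)_+$. Removing the conditioning therefore yields

$$
\frac1M\sum_m\mathrm{TV}(\mathbb P_m,\mathbb P_0)\le\frac18+\frac18=\frac14.
$$

Together with (10), this shows that $\frac1M\sum_m\mathbb P_m$ is within TV distance $1/2$ of $\mathbb P_\Delta$. Lemma C.2 finishes the proof. ∎

### C.4 Proof of Proposition 5.7

Set $C=H^2$, $\tau=H/\sqrt K$ and $\Delta=\tau/100$. In the construction, remove $\mathcal Y$ and replace the probes by a single probe $\mathsf a$. Action $0$ at $s_1$ reaches it with probability $20/K$. Replace (9) by

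$$
P_2(\cdot\mid z^\circ)=(\tfrac12-\tau)\mathsf g_++\tfrac12\mathsf g_-+\tau P_2(\cdot\mid\mathsf a).
$$

The linear constraint on $\mathcal F_2$ becomes $f(z^\circ)=(\frac12-\tau)f(\mathsf g_+)+\frac12f(\mathsf g_-)+\tau f(\mathsf a)$.

In the first instance, $\mathsf a\to\mathsf g_+$. In the second, $\mathsf a\to0.99\,\mathsf g_++0.01\,\mathsf g_-$. The target is worth $\frac12(H-3)$ and $(\frac12-\Delta)(H-3)$, respectively. Completeness and $C^{\pi^*}\le C$ hold as before.

The KL divergence between the data laws is at most $10\log(100/99)+3K\Delta^2/H^2<1/2$. The argument of Lemma C.2 gives the stated lower bound.

With probability at least $1-e^{-10}-3He^{-K/128}\ge0.99$, the probe is sampled, and each pair of behavior probability at least $1/16$ other than $z^\circ$ is sampled at least $K/32$ times. On this event, every pair other than $z^\circ$ visited by $\pi^*$ has $D_h\le\sqrt{32/K}$. In the first instance the probe has zero variance, so the linear constraint gives $D_2(z^\circ;\mathbb V_2V_3^*)\le\tau+\sqrt{32/K}$. In the second instance $\pi^*$ does not visit $z^\circ$. The sum in (1) is therefore $O(H/\sqrt K)$ in both. ∎
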